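# Online Minimization Knapsack Is Strictly Harder than Online Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online minimization knapsack problem with removable items of arbitrary sizes and nonnegative costs. Han and Makino placed its deterministic competitive ratio between 2 and 8, and gave a 2e-competitive randomized algorithm. When the items are known and only the demand shrinks, the optimal ratios are those of online bidding: 4, and e with randomization. We show that neither constant can be reached when the items arrive online, although the first can be approached within 9%.

- (i) We give a deterministic algorithm with competitive ratio $121/28<4.322$.
- (ii) We prove a lower bound of 4.0001 for deterministic algorithms.
- (iii) We prove a lower bound of $e+\varepsilon$, for an absolute constant $\varepsilon>0$, for randomized algorithms against an oblivious adversary.

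## 1 Introduction

The minimization knapsack problem (Min-Knapsack) asks for a cheapest set of items whose total size covers a knapsack. Han and Makino [4] introduced its online version. Items arrive one at a time, and the algorithm must hold a cover whenever the input so far contains one. It may remove items at no charge, but a rejected or removed item is lost. Since a later item may cover nearly the whole knapsack for free, the algorithm must also keep a reserve for every smaller demand.

**Related work:** Iwama and Taketomi [5] introduced removal for the maximization problem. For general profits, that problem has unbounded deterministic ratio [6] and a 2-competitive randomized algorithm [3]. For Min-Knapsack, Han and Makino [4] gave an 8-competitive deterministic algorithm, a 2e-competitive randomized algorithm, and a deterministic lower bound of 2. We know of no published improvement.

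In *online bidding*, one submits bids until one of them reaches an unknown threshold, and pays their sum. The optimal ratios are 4 and, with randomization, e; see Chrobak, Kenyon, Noga and Young [1]. The same constants govern knapsack cover with an unknown demand. Any fixed set of items has an order in which, for every demand, the shortest covering prefix costs at most 4 times the optimum. A suitable random order achieves e, and both factors are tight. This is due to Epstein et al. [2], in scheduling terms; see also Megow and Mestre [7].

**Our results:** These facts suggest that the ratios 8 and 2e of [4] might be halved. We prove that this is impossible, even with unlimited memory and computation.

Both lower bounds have two stages. A bidding instance first forces a nearly optimal algorithm to keep a geometric chain of items and almost nothing else. New items then require a change to the chain that the algorithm cannot afford. Six items suffice for this in the deterministic case, and a single batch suffices in the randomized case. The first stage adapts two arguments from [1]: a recurrence for partial sums, credited there to Azar, and an inverse-square weighting of thresholds. Zero-cost items reduce the demand, as in [4].

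We also show that the deterministic lower bound cannot be raised much. Like Algorithm B of [4], our algorithm uses cost classes and a fractional estimate of the optimum. Its stopping rule keeps the total rounded cost within that of one item per class. The exact ratios remain open, and we do not compute $\varepsilon$.

Table 1: Competitive ratios, with the new bounds in bold

| | lower bound in [4] | upper bound in [4] | lower bound | upper bound | online bidding [1] |
|---|---|---|---|---|---|
| deterministic | 2 | 8 | **4.0001** | **121/28** | 4 |
| randomized | – | 2e | **e + ε** | **121/28** | e |

Section 2 fixes the model. Section 3 gives the algorithm, and Sections 4 and 5 give the two lower bounds. These three sections can be read independently.

## 2 Preliminaries

An item $d$ has size $s(d)>0$ and cost $c(d)\ge0$, and both functions extend additively to sets. When $d_t$ arrives, the algorithm chooses $F(t)\subseteq F(t-1)\cup\{d_t\}$. Its cost is $c(F(t))$ if $s(F(t))\ge1$, and infinite otherwise. It is *$R$-competitive* if its cost is at most $R\cdot OPT$ on every input that contains a cover. For a randomized algorithm we take the expected cost on a fixed input. Every prefix of an input is an input, so the guarantee applies from the first time $t_0$ at which a cover exists.

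For the lower bounds we rescale, so that the knapsack size $N$ and all item sizes are integers. A *free item* has size 1 and cost 0. The *demand* is $N$ minus the number of free items given. To *lower the demand* is to give free items one by one. During this process, let $F_y$ be the set of positive-cost items held at demand $y$, and let $OPT(y)$ be the optimal cost. An $R$-competitive algorithm satisfies

$$F_1\subseteq F_2\subseteq\cdots,\qquad s(F_y)\ge y,\qquad \mathbb E\,c(F_y)\le R\cdot OPT(y).$$

**Lemma 1** *Suppose that a deterministic $R$-competitive algorithm holds the set $F$ of positive-cost items at demand $y$. Then $F$ can be ordered so that every prefix $P$ with $s(P)<y$, and the item $f$ following it, satisfy $c(P)+c(f)\le R\cdot OPT(s(P)+1)$.*

*Proof.* Consider the continuation that lowers the demand to 1. List $F_1$, then $F_2\setminus F_1$, and so on. The set $F_{s(P)+1}$ is a prefix of larger size than $P$, so it contains $P$ and $f$. □

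For an integer $M\ge3$ and a real $\theta>1$, a *ladder* consists of items $z_0,\dots,z_K$ with $s(z_k)=M^k$ and $c(z_k)=\theta^k$. We take $N=M^K$. The items $z_0,\dots,z_k$ have total size less than $2M^k$.

Give a ladder and lower the demand to 1. Put $k_0=-1$, and let $k_{i+1}$ be the largest index of an item in $F_{M^{k_i+1}}$. Feasibility gives $k_{i+1}>k_i$, and we stop on reaching $K$. We call $z_{k_1},z_{k_2},\dots$ the *chain*, and write $u_i=\theta^{k_i}$. Since the sets $F_y$ are nested,

$$z_{k_{i+1}}\in F_{M^k}\quad\text{whenever }k_i<k\le K.\tag{1}$$

## 3 An improved deterministic algorithm

Let $r=11/7$ and $\rho=r/(r-1)=11/4$. Before $t_0$ the algorithm keeps everything. It always keeps the zero-cost items, and $y$ denotes 1 minus their total size. If $y\le0$, it keeps nothing else and is optimal. We therefore assume $y>0$ and discuss only positive-cost items.

An item with $r^j\le c(d)<r^{j+1}$ has *class* $j$ and *weight* $w(d)=r^j$. We order items by non-increasing $s(d)/w(d)$, breaking ties by arrival. For a finite set $U$, let $U_{\le j}$ consist of its items of class at most $j$, and let $U_{>j}$ consist of the others.

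### 3.1 The sets to be kept

A set of items of class at most $j$ is *$j$-full* if it contains an item of class $j$, or contains three items of class $j-2$, or has weight at least $2r^{j-1}$. Every $j$-full set has weight at least $r^j$.

Let $S_j$ be the shortest $j$-full prefix of $U_{\le j}$, or all of $U_{\le j}$ if there is none. Put $G_j=\bigcup_{i\le j}S_i$. If $S_j$ is not $j$-full, or contains an item of class $j$ or two items of class $j-1$, let $b_j=r^{j+1}$. Otherwise let

$$b_j=\min\{r^{j+1},\ \max\{w(S_j),\,2r^{j-1}\}\}.$$

We shall see that $G_j$ can replace any solution of weight less than $b_j$.

At the highest level we use a variable budget $b\in(0,r^{j+1})$. Let $I_j(b)=\{1,2,3\}$ if $b<2r^{j-1}$, and $I_j(b)=\{1,2\}$ otherwise. Let $S_j(b)$ be the shortest prefix of $U_{\le j}$ that has weight at least $b$ or contains $m$ items of class $j+1-m$ for some $m\in I_j(b)$. Again we take all of $U_{\le j}$ if there is none. Put $H_j(b)=S_j(b)\cup G_{j-1}$.

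The definitions give the following properties.

- (P1) $S_j(b')\subseteq S_j(b)$ for $b'\le b$, and $S_j(b)\subseteq S_j$ for $b<b_j$.
- (P2) When an item is added to $U$, no old item enters $S_j$ or $S_j(b)$.
- (P3) Deleting items outside $S_j$ changes neither $S_j$ nor $b_j$. Deleting items outside $S_j(b)$ does not change $S_j(b)$.

In the next three proofs we rescale so that $j=0$. For a prefix $D$ of $U_{\le0}$, let $i(D)$ be the largest $i<0$ for which $D_{\le i}$ is not $i$-full. With $i=i(D)$, we have $D_{\le i}\subseteq S_i$, and $S_\ell\subseteq D$ for $i<\ell<0$. Hence

$$w(D\cup G_{-1})\le w(D_{>i})+w(G_i).\tag{2}$$

**Lemma 2** *For every $j$, we have $w(G_j)\le\rho r^j$.*

*Proof.* We use induction, starting below the smallest class. The claim is immediate if $S_0$ is empty. Otherwise let $D$ be $S_0$ without its last item, so that $D$ is not 0-full. Let $i=i(D)$. We claim that

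$$w(D_{>i})\le\sum_{i<\ell<0}r^\ell .$$

For $i=-1$ and $i=-2$, this holds because $D$ has no item of class 0 and at most one of class $-1$. For $i=-3$, note also that $D$ has at most two items in classes $-1$ and $-2$ together, since $r^{-1}+2r^{-2}>2r^{-1}$. For $i\le-4$, use $w(D)<2r^{-1}<r^{-1}+r^{-2}+r^{-3}$.

Now (2) gives $w(G_0)\le1+\sum_{i<\ell<0}r^\ell+\rho r^i=\rho$. □

**Lemma 3** *For every $j$, we have $w(G_j)+r^{j+1}\le\rho b_j$.*

*Proof.* If $b_0=r$, use Lemma 2 and $\rho+r=\rho r$. Otherwise $D=S_0$ is 0-full, has no item of class 0, and has at most one of class $-1$. Also $b_0=\max\{w(D),2/r\}$. Thus $w(D)\ge3r^{-2}$ and $w(D_{\le-2})\ge3r^{-2}-r^{-1}>2r^{-3}$, so $i(D)\le-3$. We apply (2) and Lemma 2 in three cases.

If $i(D)\le-4$, then $w(G_0)+r\le b_0+\rho r^{-4}+r<b_0+2.03<\rho b_0$, since $b_0\ge2/r$.

If $i(D)=-3$ and $w(D_{>-3})\le3r^{-2}$, then

$$w(G_0)+r\le\frac{147}{121}+\frac{343}{484}+\frac{11}{7}<\frac72=\frac{2\rho}{r}\le\rho b_0 .$$

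If $i(D)=-3$ and $w(D_{>-3})>3r^{-2}$, then $b_0\ge w(D_{>-3})\ge r^{-1}+2r^{-2}>1.44$. Hence $w(G_0)+r\le b_0+\rho r^{-3}+r<b_0+2.29<\rho b_0$. □

**Lemma 4** *For $0<b<r^{j+1}$, we have $w(H_j(b))\le\rho\max\{b,b_{j-1}\}$.*

*Proof.* Let $L=\max\{b,b_{-1}\}$, and let $D$ be $S_0(b)$ without its last item, if it has one. Then $w(D)<b$, and $D$ has no item of class 0 and at most one of class $-1$. It suffices to bound $W=1+w(D\cup G_{-1})$ by $\rho L$. If $D\subseteq G_{-1}$, this is Lemma 3. Assume that $D\not\subseteq G_{-1}$.

Suppose that $b_{-1}=1$. If $i(D)\ge-2$, then (2) gives $W\le\rho$. If $i(D)\le-3$, it gives $W\le1+L+\rho r^{-3}<L+1.71<\rho L$.

Suppose that $b_{-1}<1$. As $D$ is a prefix of $U_{\le-1}$, it contains $S_{-1}$. Lemma 3 gives

$$W\le\rho b_{-1}+w(D)-w(S_{-1}).$$

If $b_{-1}=w(S_{-1})$, this is at most $\rho w(D)$. Otherwise $b_{-1}=2r^{-2}$, and $S_{-1}$ contains three items of class $-3$. Take an item of $D\setminus G_{-1}$. Either its class is at least $-3$, or $D$ contains the $(-4)$-full set $S_{-4}$. In both cases $w(D)\ge3r^{-3}+r^{-4}>0.93$. Therefore

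$$W\le2\rho r^{-2}-3r^{-3}+w(D)<1.46+w(D)<\rho w(D).\qquad\square$$

### 3.2 Estimating the optimal value

Let $U^\lambda=\{d\in U: s(d)/w(d)>\lambda\}$, so that $s(U)=\int_0^\infty w(U^\lambda)\,d\lambda$. For $0<b<r^{j+1}$, define

$$\kappa(P)=\min\Big\{b,\ w(P_{\le j}),\ \min_{m\in I_j(b)}\big(mr^{j+1-m}+w(P_{\le j-m})\big)\Big\},\qquad V_j(U,b)=\int_0^\infty\kappa(U^\lambda)\,d\lambda .$$

The value $V_j(U,b)$ is at most $s(U)$ and is monotone in $U$. As a function of $b$, it is non-decreasing and right-continuous, and tends to 0 as $b\to0$.

**Lemma 5** *(i) If $T\subseteq U$ and $w(T)\le b$, then $s(T)\le V_j(U,b)$. (ii) If $H_j(b)\subseteq E\subseteq U$, where $H_j(b)$ is formed from $U$, then $V_j(E,b)=V_j(U,b)$.*

*Proof.* Take $j=0$.

(i) The set $T$ has no item of positive class. We claim that $w(T_{>-m})\le mr^{1-m}$ for $m\in I_0(b)$.

- For $m=1$, this follows from $2>r$.
- For $m=2$, it follows because $1+r^{-1}$ and $3r^{-1}$ exceed $r$.
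- For $m=3$, we have $b<2/r$. The only possible nonzero values of $w(T_{>-3})$ are then $1$, $r^{-1}$, $r^{-1}+r^{-2}$, $r^{-2}$, $2r^{-2}$ and $3r^{-2}$, and the last is the largest.

Hence $w(T^\lambda)\le\kappa(U^\lambda)$, and we integrate.

(ii) Let $P$ be a prefix of $U$, and let $P'=P\cap E$. We show that every term in $\kappa(P')$ is at least $\kappa(P)$.

For $m\in I_0(b)$, either $P_{\le-m}\subseteq S_{-m}\subseteq E$, or $P'$ contains the full set $S_{-m}$. In the first case the term for $m$ is unchanged. In the second it is at least $mr^{1-m}+r^{-m}$. This exceeds $r$ for $m=1,2$ and exceeds $2/r$ for $m=3$, so it exceeds $b$.

Similarly, either $P'_{\le0}=P_{\le0}$, or $P'_{\le0}$ satisfies the stopping condition of $S_0(b)$. In the latter case $w(P'_{\le0})$ is at least $b$, or at least one of the terms just considered. □

The algorithm sees only the knapsack, the new item, and two stored numbers $J$ and $\beta$.

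> **Algorithm for $t\ge t_0$**
>
> 1. Let $E$ be the set of positive-cost items in $F(t-1)\cup\{d_t\}$. All quantities below are formed from $E$. If $t=t_0$, set $\beta:=w(E)$ and choose $J$ with $r^J\ge\beta$.
> 2. While some $b\in(0,b_{J-1})$ satisfies $V_{J-1}(E,b)\ge y$, set $\beta:=b$ and $J:=J-1$.
> 3. Replace $\beta$ by the least $b\le\beta$ with $V_J(E,b)\ge y$.
> 4. Keep $H_J(\beta)$ and the zero-cost items.

**Theorem 1** *The algorithm is $121/28$-competitive.*

*Proof.* Let $U$ be the set of all positive-cost items given so far. We maintain the invariant

$$\beta<r^{J+1},\qquad V_J(U,\beta)\ge y,\qquad H_J(\beta)\subseteq E,$$

where $H_J(\beta)$ is formed from $U$. At $t_0$ it holds because $E=U$ and $V_J(U,\beta)=s(U)$.

Under the invariant, (P1), (P3) and Lemma 5(ii) show that every quantity used in Steps 2–4 is the same for $E$ as for $U$. By (P1), Steps 2 and 3 preserve the invariant. Step 2 terminates, since $V_j=0$ below the smallest class. The invariant survives the next arrival by (P2), because $V_J(U,\beta)$ cannot decrease and $y$ cannot increase.

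By Lemma 5(ii), $s(H_J(\beta))\ge V_J(U,\beta)\ge y$. The knapsack is therefore covered.

Let $b^*\le OPT$ be the weight of the positive-cost part of an optimal solution. By Lemma 5(i), $b^*<b_{J-1}$ would contradict the termination of Step 2, and $b^*<\beta$ would contradict Step 3. Lemma 4 now gives

$$c(F(t))\le r\,w(H_J(\beta))\le r\rho\,b^*\le\frac{121}{28}\,OPT.\qquad\square$$

## 4 A lower bound for deterministic algorithms

We stop the ladder when the chain in the knapsack has costs close to $4,2,1,\frac12,\dots$ and uses almost the whole budget. Six new items then arrive in three groups. Each group leaves the algorithm too little room, and after the third it has no valid choice.

Let $R_0=4.0001$. Call a sequence $0<v_1<\dots<v_n$ *admissible* if $v_1\le R_0$ and its partial sums satisfy $\sigma_{i+1}\le R_0v_i$. In particular $v_i\le R_0^i$. Put $q_i=\sigma_i/\sigma_{i-1}$ and $\psi(q)=R_0(1-1/q)$.

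**Lemma 6** *There is a constant $n_0\ge2$ such that every admissible sequence has $q_i\le2.011$ for $i\ge n_0$, and $q_i\ge1.99$ for $2\le i\le n-n_0$.*

*Proof.* We have $1<q_i\le R_0$ and $q_{i+1}\le\psi(q_i)$. The function $\psi$ is increasing. On $[1,1.99]\cup[2.011,R_0]$, the difference $q-\psi(q)=(q^2-R_0q+R_0)/q$ is positive, and hence at least some $\delta>0$.

Thus $q_i$ falls to at most 2.011 within a bounded number of steps, and stays there. Once below 1.99, it loses at least $\delta$ per step, so at most $1/\delta$ steps remain. □

Assume that a deterministic algorithm is $R$-competitive with $R<R_0$. Give a ladder with $M=200$, $\theta=R_0/R$ and large $K$. By (1), the chain costs $u_1,\dots,u_n$ are admissible. We use $\sigma_i$ and $q_i$ for this sequence.

The indices $i$ with $u_{i-3}\ge R_0^{n_0+1}$ and $i+1\le n-n_0$ form an interval whose length tends to infinity with $K$. For these indices, $q_{i-3},\dots,q_{i+1}\in[1.99,2.011]$. Hence one of them satisfies $q_{i+1}\ge q_i-10^{-4}$. Fix this $i$, stop lowering the demand at $y=200^{k_i+1}$, and write $Z=z_{k_{i+1}}$.

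Measure costs in units of $\sigma_{i-2}$. The bounds on the ratios give

$$u_{i-3}<0.253,\quad 0.497<u_{i-2}<0.503,\quad u_{i-1}\ge0.99,\quad \sigma_i<4.045,\quad c(Z)>3.92.$$

Since $\psi(q)-q\le R_0-2\sqrt{R_0}<10^{-4}$, we also have

$$R_0u_i-\sigma_{i+1}=\sigma_i\big(\psi(q_i)-q_{i+1}\big)<0.001.$$

At demand $y$ the algorithm may spend at most $R_0u_i$. So the positive-cost items it holds besides $z_{k_1},\dots,z_{k_{i+1}}$ cost less than 0.001 in total. Call the held ladder items other than $Z$ *small*. Their total size is less than $\Delta=2\cdot200^{k_i}$.

We now give the following *new* items, in the groups $\{x_1,x_2,x_3\}$, $\{x_4,x_5\}$ and $\{x_6\}$.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| size$/\Delta$ | 8 | 9 | 10 | 7 | 4 | 18 |
| cost | 1.02 | 1.70 | 1.88 | 0.75 | 0.51 | 0.51 |

The small and new items have total size less than $57\Delta<y$. Hence $Z$ must be kept, and

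$$\text{the held items other than $Z$ cost less than }4.046\text{ in total}.\tag{3}$$

After each group, order the held items by Lemma 1. Let $T$ be the longest prefix consisting of small items, and let $Q$ be the set of new items preceding $Z$.

**Lemma 7** *After the first group $c(T)>1.969$, and after every group $c(T)>0.988$. Moreover, every set $Q'$ of new items given so far with $s(Q')>s(Q)$ satisfies*

$$3.92+c(T)+c(Q)\le R_0\,c(Q').\tag{4}$$

*Proof.* Let $f$ be the item following $T$. It is $Z$ or a new item, so $c(f)>u_{i-3}$.

Return for a moment to the original cost unit, in which $c(f)>R_0^{n_0+1}$. Since $OPT(1)\le1$, Lemma 1 shows that $T$ is nonempty. Let $v_1<\dots<v_m$ be the successive record costs along $T$. If the largest item in a prefix of $T$ is $z_k$, then $z_{k+1}$ is larger than the whole prefix. By Lemma 1, the sequence $v$ is therefore admissible, and $c(T)+c(f)\le R_0v_m$. This forces $m\ge n_0$, and Lemma 6 gives

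$$c(T)\ge\frac{2.011}{1.011}\,v_m>1.989\,v_m,\qquad\text{and hence}\qquad c(f)<2.012\,v_m.$$

In the new unit, $c(f)\ge0.51$, so $v_m>0.253$. Every small item of such a cost belongs to the chain. Thus $v_m\ge u_{i-2}$ and $c(T)>0.988$. After the first group, $c(f)\ge1.02$ and $v_m>0.503$. Then $v_m\ge u_{i-1}$ and $c(T)>1.969$.

Finally, the prefix preceding $Z$ has size less than $s(Q)+\Delta\le s(Q')$. Lemma 1 gives (4). □

**Theorem 2** *Every deterministic algorithm for online Min-Knapsack with removal has competitive ratio at least 4.0001.*

*Proof.* We continue with the algorithm above. By (3) and Lemma 7, the new items held after the first group cost less than 2.077, so there is at most one. After the later groups they cost less than 3.058. This excludes holding all of $\{x_3,x_4,x_5\}$ or all of $\{x_3,x_4,x_6\}$, each of which costs 3.14.

In every row of Table 2, $s(Q')>s(Q)$ and (4) fails.

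Table 2: Choices of $Q$ excluded by (4)

| group | $Q$ | $Q'$ | left side at least | right side at most |
|---|---|---|---|---|
| 1 | $\emptyset$ | $\{x_1\}$ | 5.889 | 4.081 |
| 1 | $\{x_1\}$ | $\{x_2\}$ | 6.909 | 6.801 |
| 1 | $\{x_2\}$ | $\{x_3\}$ | 7.589 | 7.521 |
| 2 | $\emptyset$, $\{x_4\}$, $\{x_5\}$ | $\{x_1\}$ | 4.908 | 4.081 |
| 2 | $\{x_3\}$, $\{x_4,x_5\}$ | $\{x_1,x_5\}$ | 6.168 | 6.121 |
| 2 | $\{x_3,x_5\}$ | $\{x_1,x_4\}$ | 7.298 | 7.081 |
| 3 | subsets of $\{x_3,x_4\}$, and $\{x_6\}$ | $\{x_5,x_6\}$ | 4.908 | 4.081 |
| 3 | $\{x_4,x_6\}$ | $\{x_1,x_6\}$ | 6.168 | 6.121 |
| 3 | $\{x_3,x_6\}$ | $\{x_4,x_5,x_6\}$ | 7.298 | 7.081 |

After the first group, the only new item held is therefore $x_3$. After the second, the new items held are exactly $x_3$ and $x_4$. After the third, no choice of $Q$ remains, a contradiction. □

## 5 A lower bound for randomized algorithms

Here the ladder forces a chain of ratio e with a random shift. We then give items whose sizes are nearly equal. The optimum can replace any of them by the cheapest one together with an old ladder item, and the algorithm cannot match this saving.

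Assume that for every $n$ there is a randomized algorithm with ratio at most $R=e+1/n$. Give it the ladder with $M=3n+6$, $\theta=e^{1/n}$ and $K=n^2$. Write $c_k=\theta^k$. Asymptotic notation refers to $n\to\infty$.

### 5.1 The shape of the chain

For an index $k$, let $Z$ be the first chain item of index at least $k$. Let $Y_1,Y_2,\dots$ be the preceding chain items, in decreasing order. Put $B=c(Z)/(ec_k)$.

**Lemma 8** *Along a subsequence of $n$, there are non-random indices $k\in[K/3,2K/3]$ for which the following hold, with costs measured in units of $c_k$.*

- *(i) For each fixed $m$, with probability $1-o(1)$ we have $c(Y_j)=Be^{1-j}+o(1)$ for $j\le m+1$, and the items of $F_{M^k}$ other than $Z,Y_1,Y_2,\dots$ have total cost $o(1)$.*
- *(ii) $B$ converges in distribution to the law with density $1/t$ on $(1/e,1)$.*

*Proof.* Let $p_i=u_{i+1}/u_i$ for $i\ge0$, and let $C_k=\sum_{i:k_i<k}u_{i+1}$. By (1), $C_k\le c(F_{M^k})$. Put $\lambda_k=1/c_{k-1}-1/c_k$ for $0\le k<K$, and $\lambda_K=1/c_{K-1}$. Then $\lambda_kc_k\ge1/n$ and $\sum_k\lambda_kc_k=n+O(1)$.

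Let $\varphi(p)=p-e\ln p\ge0$. Since $\sum_i\ln p_i\ge n$, we have

$$\sum_k\lambda_kC_k=\sum_ip_i\ge en+\sum_i\varphi(p_i).$$

Together with $\mathbb E\,c(F_{M^k})\le Rc_k$, this yields

$$\sum_k\lambda_k\,\mathbb E\big[c(F_{M^k})-C_k\big]+\mathbb E\sum_i\varphi(p_i)=O(1).\tag{5}$$

Call step $i$ *bad* if $|p_i-e|>n^{-1/4}$. The function $\varphi$ vanishes only at $e$, has $\varphi''(e)>0$, and grows linearly. Hence a bad step has $\varphi(p_i)=\Omega(n^{-1/2}(1+\ln p_i))$.

Say that a bad step *spoils* all indices within distance $n^{5/4}$ of $[k_i,k_{i+1}]$. There are at most $n\ln p_i+2n^{5/4}+1=O(n^{7/4}\varphi(p_i))$ such indices. By (5), the expected number of spoiled indices is $o(K)$. Also by (5), the average over $k$ of $\mathbb E[c(F_{M^k})-C_k]/c_k$ is $O(1/n)$. So some $k\in[K/3,2K/3]$ satisfies

$$\Pr[k\text{ is spoiled}]+\mathbb E\big[c(F_{M^k})-C_k\big]/c_k=o(1).$$

If $k$ is not spoiled, any fixed number of chain steps on either side of $Z$ have ratio $e+o(1)$. With Markov's inequality, this proves (i).

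It also shows that $1/e\le B\le1+o(1)$ with probability $1-o(1)$. Pass to a subsequence on which $B$ converges in distribution to some $B^*\in[1/e,1]$. Fix $t\in(1/e,1)$, and let $\ell$ be least with $c_\ell\ge etc_k$. The sum $C_\ell$ includes $Z,Y_1,Y_2,\dots$, and it includes the successor of $Z$ if $B<t$. Taking lower limits in $\mathbb E\,C_\ell\le Rc_\ell$ and dividing by $e^2$ gives

$$\frac{\mathbb E B^*}{e-1}+\mathbb E\big[B^*\mathbf 1_{\{B^*<t\}}\big]\le t.$$

Both sides have integral 1 against $dt/t^2$ on $(1/e,1)$, so equality holds for almost every $t$. Hence $B^*$ has density $1/t$ on that interval. This density has total mass 1, which proves (ii). □

### 5.2 The second batch

Measure costs in units of $c_k$, and let $g=5/8$. This value satisfies

$$g+\frac1e<1,\qquad (2e-1)g>e,\qquad g>\frac{5}{3e}.\tag{6}$$

When the demand reaches $M^k$, give *flat* items $a_0,\dots,a_n$ with

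$$c(a_\ell)=g+\frac{\ell(1-g)}n,\qquad s(a_\ell)=2M^{k-1}+2\ell M^{k-n-1}.$$

Then resume lowering the demand. This input does not depend on the algorithm's random choices.

Fix an integer $m\ge2$. We examine the positive-cost items held at the following moments.

- $X_0$ is the set held just after the flat items arrive. The optimal cost is at most 1.
- For $g<t<1$, $X(t)$ is the set held when the demand equals the size of the cheapest flat item of cost at least $t$. The pair $\{a_0,z_{k-n}\}$ is at least as large as any flat item, so the optimal cost is at most $\min\{t+1/n,\ g+1/e\}$.
- For $1\le j\le m$, $X_j$ is the set held at demand $M^{k-jn}$. The optimal cost is at most $e^{-j}$.

For $t>t'$ we have $X_0\supseteq X(t)\supseteq X(t')\supseteq X_1\supseteq\dots\supseteq X_m$.

Let $W_0=\alpha=e-1$, and $W_j=e(5/2)^{j-1}$ for $j\ge1$. Define

$$\Phi=(\alpha+\ln g)\,c(X_0)+\int_g^1c(X(t))\,\frac{dt}t+\sum_{j=1}^m(W_j-W_{j-1})\,c(X_j).$$

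All coefficients are positive. The sets from $X_0$ through $X_j$, including the $X(t)$, have total coefficient $W_j$ for $j\ge1$. For $g\le\tau\le1$, the set $X_0$ and the sets $X(t)$ with $t>\tau$ have total coefficient $\alpha-\ln(\tau/g)$.

**Lemma 9** *Fix $\delta>0$. On the event in Lemma 8(i), if $1/e+\delta<B<1-\delta$, then $\Phi\ge\Psi(B)-o(1)$, where*

$$\Psi(B)=eB\big(\alpha-h(B)\big)+\sum_{j=1}^mW_jBe^{1-j},\qquad h(B)=\max\{0,\ln(B/g)\}.$$

*Proof.* For large $n$, we have $e^{-j}<c(Y_j)<e^{1-j}$ for $j\le m+1$. Call $Y_1$ and the flat items *major*. Feasibility has three consequences.

- (a) $Z\in X_0$. Indeed, the flat items and $z_0,\dots,z_{k-1}$ have total size less than $(3n+5)M^{k-1}<M^k$.
- (b) If $Z\notin X(t)$, then $X(t)$ contains a flat item of cost at least $t$, or two major items. Indeed, $z_0,\dots,z_{k-1}$ together are smaller than $a_0$. Also, the ladder items of cost below $1/e$ have total size less than $s(a_{\ell+1})-s(a_\ell)$.
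- (c) For $j\ge1$, $X_j$ contains $Z$, a flat item, or one of $Y_1,\dots,Y_j$.

View $\Phi$ as a sum of contributions of pairs (item, set). We use each pair at most once, and suppress $o(1)$ errors.

First let $j\ge2$. If $Y_j\in X_j$, its occurrences from $X_0$ through $X_j$ contribute $W_jc(Y_j)$. Otherwise (c) and (6) give an item of $X_j$ of cost at least $\frac53c(Y_j)$. Since $W_j-W_{j-1}=\frac35W_j$, its occurrence in $X_j$ alone contributes at least $W_jc(Y_j)$. This item is $Z$, flat, or some $Y_i$ with $i<j$, so no pair is used twice.

It remains to obtain

$$eB+eB\big(\alpha-h(B)\big)\tag{7}$$

from the occurrences of $Z$ and the major items in $X_0$, the $X(t)$, and $X_1$. If $Z\in X_1$, it contributes $e\cdot eB$, which suffices. Otherwise choose a major item $f\in X_1$. Put $\tau=c(f)$ if $f$ is flat, and $\tau=g$ if $f=Y_1$.

*Case 1: $Z\in X(t)$ for all $t>\tau$.* The items $f$ and $Z$ contribute at least $e\,c(f)+eB(\alpha-\ln(\tau/g))$. For $f=Y_1$, this is $eB+eB\alpha$, which is at least (7). For flat $f$, it is at least (7) because $\tau-B\ge B\ln(\tau/B)$.

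*Case 2: $Z\notin X(t)$ for some $t>\tau$.* There are finitely many distinct sets $X(t)$ with $t>\tau$, and the smallest omits $Z$. By (b), it contains a major item $f'\ne f$. Put $\mu=\min\{B,g\}$. Then $c(f)\ge\mu\tau/g$ and $c(f')\ge\mu$. By (6), the items $f$ and $f'$ contribute at least

$$\mu\Big(\frac{e\tau}g+\alpha-\ln\frac\tau g\Big)\ge(2e-1)\mu\ge\frac{e\mu}g\ge eB\Big(1+\ln\frac{\mu}{gB}\Big)=eB\big(1-\ln g-h(B)\big).$$

By (a), $Z$ contributes at least $eB(\alpha+\ln g)$. These two amounts add up to (7). □

**Theorem 3** *There is an absolute constant $\varepsilon>0$ such that every randomized algorithm for online Min-Knapsack with removal has competitive ratio at least $e+\varepsilon$ against an oblivious adversary.*

*Proof.* Otherwise the algorithms assumed in this section exist. Put

$$\Lambda=\alpha+\ln g+(1-g)+\sum_{j=1}^m(W_j-W_{j-1})e^{-j},\qquad \gamma=\int_{g+1/e}^1\Big(t-g-\frac1e\Big)\frac{dt}t .$$

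By (6), $\gamma$ is positive, and it does not depend on $m$. Our bounds on the optimal costs give

$$\limsup\mathbb E\,\Phi\le e\Lambda-e\gamma.$$

On the other hand, $\Phi\ge0$ always. Applying Lemmas 8 and 9 and letting $\delta\to0$, we get

$$\liminf\mathbb E\,\Phi\ge\int_{1/e}^1\Psi(B)\frac{dB}B=(e-1)\alpha+e\ln g+e(1-g)+(e-1)\sum_{j=1}^mW_je^{-j}.$$

By summation by parts, the right side equals $e\Lambda-W_me^{-m}$. Hence

$$e\gamma\le W_me^{-m}=\Big(\frac5{2e}\Big)^{m-1}$$

for every $m\ge2$. Since $5<2e$, this fails for large $m$. □
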